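# Non-Negative Sparse Approximation at Polynomial Accuracy: W[2]-Completeness and a Classification by Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative sparse approximation with $k$ atoms is known to be W[1]-hard and to lie in W[P]. We determine how far these bounds can be moved when the signal is scaled to $[0,1]$ and the $p$th power of the $\ell_p$ residual is wanted to inverse-polynomial additive accuracy. If the reconstruction may not exceed the signal, the problem is W[2]-complete for every positive integer $p$, and equivalent to Max $k$-Coverage for every other rational $p>0$. Without this constraint, it is W[1]-complete for even $p$ and equivalent to Max $k$-Coverage otherwise. For $p\in\{1,2\}$, the exact constrained problem is W[2]-complete for dictionaries given in unary, and lies in W[SAT] for arbitrary rational dictionaries. Our method also places 0-1 integer programming with coefficients written in binary, parameterized by the number of ones, in W[2].

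## I. INTRODUCTION

An instance of non-negative sparse approximation ($k$-NNSA) consists of a dictionary $D\ge0$, whose columns are called atoms, and a signal $y\ge0$. The task is to minimize $\|y-Dx\|_p$ over vectors $x\ge0$ with at most $k$ nonzero entries. The formulation in [1] adds the constraint $Dx\le y$, or more generally $y-Dx\ge\theta$ for a scalar offset $\theta$. That article gives a branch and bound algorithm whose worst-case running time has a factor $n^k$, where $n$ is the number of atoms. It also places the problem between W[1] and W[P].

Gupte and Vaikuntanathan [2] proved conditional running time lower bounds for ordinary sparse regression. To our knowledge, however, the interval from W[1] to W[P] has not been narrowed for $k$-NNSA.

Upper bounds in the W-hierarchy are delicate for problems that involve numbers. Subset Sum with $k$ summands is in W[1] when the numbers are at most $n^{2k}$, as Abboud, Lewi and Williams showed [3]. For arbitrary binary numbers, Buss and Islam placed it in W[3] [4], and Lohrey recently improved this to W[2] [5]. These results concern one equation. In $k$-NNSA there is an inequality for every row, and the coefficients $x$ are continuous.

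In this article we classify $k$-NNSA at inverse-polynomial accuracy, for every fixed rational $p>0$. This accuracy matches the W[P] argument of [1], whose coefficient solver takes time polynomial in the inverse accuracy.

| Constraint | $p$ even | $p$ odd | $p$ not an integer |
|---|---|---|---|
| none | W[1]-complete | Coverage | Coverage |
| $\theta\ge0$ | W[2]-complete | W[2]-complete | Coverage |
| $\theta$ of either sign | W[2]-complete | Coverage | Coverage |

*Table I. "Coverage" means equivalent to Max $k$-Coverage under deterministic many-one FPT reductions.*

Max $k$-Coverage is W[2]-hard. Bonnet, Paschos and Sikora [6] single it out as a problem not known to lie in any class W[$t$].

Thus, for the $\ell_1$ and $\ell_2$ problems with $Dx\le y$, the lower bound of [1] rises by one level and can rise no further unless higher levels collapse to W[2]. The constraint $Dx\le y$, which [1] treats as a convenience, acts in opposite directions on the two norms. It raises $\ell_2$ from W[1] to W[2], and it lowers $\ell_1$ from Max $k$-Coverage to W[2].

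The proofs use several known ideas:

- The W[2]-hardness proof adapts Gilboa and Zemel's reduction for equilibria of small support [7].
- The parity gadget, including its failure at even $p$, comes from work on the closest vector problem [8], [9].
- Testing a sum through pairwise inner products is the squaring trick of [3], which goes back to Behrend [10] and to Chandra, Furst and Lipton [11].
- Replacing a comparison by equality tests on truncated numbers appears in [12].

In [3], the squaring trick is used to guess a certificate for one sum. We instead list all certificates of *violation*, for all rows, as elements that must be covered. Because certificates are unique, the same construction adds up nonlinear row costs.

Section II proves the classification and a general W[2] membership theorem for systems of inequalities. Section III treats exact arithmetic, where our classification is partial. Section IV concludes.

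## NOTATION

The $a$th atom of $D$ is $d_a$, and $D_{J,S}$ is the submatrix with rows $J$ and columns $S$. We write $[k]=\{1,\dots,k\}$. Vector inequalities are elementwise. For a tuple $\alpha$ and $I=(i_1,\dots,i_r)$, put $\alpha_I=(\alpha_{i_1},\dots,\alpha_{i_r})$.

The exponent $p$ is fixed, and polynomial bounds may depend on it. On $[-B,B]$, changing $t$ by at most $\delta$ changes $|t|^p$ by at most
$$\omega_B(\delta)=\begin{cases}\delta^p&p\le1,\\ pB^{p-1}\delta&p>1.\end{cases}$$

All reductions are deterministic many-one FPT reductions. For promise problems, they map yes-instances to yes-instances and no-instances to no-instances.

## II. THE CLASSIFICATION

We begin by fixing the problems.

**Definition 1.** An instance of $k$-NNSA consists of $D\in\mathbb Q_{\ge0}^{m\times n}$, a rational $y\in[0,1]^m$, a parameter $k\in[n]$, an offset $\theta\in\mathbb Q\cup\{-\infty\}$ and a rational threshold $\tau\ge0$, all in binary. The *cost* of $x$ is $\|y-Dx\|_p^p$. Put
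$$\mathrm{opt}=\min\{\|y-Dx\|_p^p:\ x\ge0,\ \|x\|_0\le k,\ y-Dx\ge\theta\},$$
with $\mathrm{opt}=\infty$ if no $x$ is feasible. The *exact problem* asks whether $\mathrm{opt}\le\tau$. In the *accuracy problem* we are also given a positive integer $R$ in unary, and must distinguish $\mathrm{opt}\le\tau$ from $\mathrm{opt}>\tau+1/R$.

The conventions $m<n$ and $\|d_a\|_1=1$ of [1] can be imposed on our hard instances by duplicating and rescaling atoms.

**Definition 2.** *Max $k$-Coverage:* given sets $C_1,\dots,C_n\subseteq U$, a parameter $k\in[n]$ and an integer $T\ge0$, are there at most $k$ sets that leave at most $T$ elements uncovered?

We use two standard facts [13]. The case $T=0$, which is Set Cover, is W[2]-complete. Model checking for existential first-order sentences, parameterized by the length of the sentence, is in W[1].

**Theorem II.1.** *For every fixed rational $p>0$, the accuracy problem has the complexity shown in Table I. The lower bounds in the middle row already hold for $\theta=0$.*

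### A. Proof of Hardness

**Lemma II.2.** *For every $p$, the accuracy problem with $\theta=0$ is W[2]-hard, even if $D$ is an integer matrix given in unary.*

*Proof.* Take a Set Cover instance with $U\neq\emptyset$. Set $R=3k^{\lceil p\rceil}$, $\tau=1/R$ and $\Lambda=\lceil(R|U|)^{1/p}\rceil$. There is one atom for each set. In the first row every atom has entry $\Lambda$, and the signal is $1$. For each $e\in U$ there is a row with signal $(1-1/k)/\Lambda$, in which atom $a$ has entry $1$ if $e\notin C_a$ and $0$ otherwise.

If $k$ sets cover $U$, give each the coefficient $1/(k\Lambda)$. This vector is feasible and fits the first row exactly. Its cost is at most $|U|\Lambda^{-p}\le\tau$.

Otherwise, the support of any feasible $x$ misses some element $e$. Row $e$ then gives $\sum_ax_a\le(1-1/k)/\Lambda$. The first residual is therefore at least $1/k$, and the cost is at least $k^{-p}>\tau+1/R$. ∎

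The other reductions must force the coefficients to be close to 0 or 1. Let $D^0$ be a 0-1 matrix with $m_0$ rows whose columns are divided into $k$ nonempty classes, and let $y^0\in\{0,\dots,k+1\}^{m_0}$. A *transversal* is a 0-1 vector $z$ with exactly one 1 in each class. Write $F^0(z)=\|y^0-D^0z\|_p^p$.

**Lemma II.3.** *Let $0\le F_-<F_+$ be rational. In time polynomial in the input size, $F_+$ and $1/(F_+-F_-)$, one can construct $D,y,\tau,R$ and an integer $\Lambda$ with these properties.*

1. *A transversal $z$ with $F^0(z)\le F_-$ has cost at most $\tau$. Its residual is $(y^0-D^0z)/\Lambda$, followed by zeros.*
2. *If every transversal has $F^0(z)\ge F_+$, then every $k$-sparse $x\ge0$ has cost greater than $\tau+1/R$.*

*Proof.* Choose $\Lambda\ge k+1$ so that $\Lambda^p$ is an integer and $\eta=F_+^{1/p}/\Lambda$ satisfies
$$\eta<1,\qquad m_0\,\omega_{2k}(k\eta)<(F_+-F_-)/2 .$$
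A polynomially bounded $\Lambda$ suffices. Divide $D^0$ and $y^0$ by $\Lambda$. For each class, append its indicator as a row with signal $1$. Put $\tau=F_-/\Lambda^p$ and $R=\lceil2\Lambda^p/(F_+-F_-)\rceil$. Property 1 is immediate.

Suppose that a $k$-sparse $x\ge0$ has cost at most $\tau+1/R$, which is at most $(F_-+F_+)/(2\Lambda^p)$. Then the coefficients in each class sum to within $\eta$ of $1$. So $x$ uses every class, and hence exactly one atom from each.

Let $z$ be the transversal with the same support. The vectors $y^0-D^0x$ and $y^0-D^0z$ have entries in $[-2k,2k]$ and differ by at most $k\eta$ in each entry. Therefore
$$F^0(z)\le(F_-+F_+)/2+m_0\,\omega_{2k}(k\eta)<F_+ .\qquad∎$$

The next lemma is the lower bound of [1], with the gap that we need.

**Lemma II.4.** *For every $p$, the accuracy problem with $\tau=0$ is W[1]-hard, both for $\theta=0$ and for $\theta=-\infty$.*

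*Proof.* It is W[1]-hard to decide whether a graph has $k$ vertices whose closed neighbourhoods partition its vertex set [14]. Let each class consist of the indicators of all closed neighbourhoods, and let $y^0$ be the all-ones vector. A transversal has $F^0=0$ if it gives such a partition, and $F^0\ge1$ otherwise. Apply Lemma II.3 with $F_-=0$ and $F_+=1$. ∎

**Lemma II.5.** *If $p$ is not an even integer, Max $k$-Coverage reduces to the accuracy problem, both with $\theta=-\infty$ and with finite $\theta$. If $p$ is not an integer, one can take $\theta=0$.*

*Proof.* For an integer $h$, put
$$\Gamma=\sum_{\ell=0}^k\binom k\ell|h-\ell|^p,\qquad \gamma=\sum_{\ell=0}^k(-1)^\ell\binom k\ell|h-\ell|^p .$$
We first choose $h$ so that $\gamma\ne0$.

- If $p$ is not an integer, or if $k\le p$, take $h=k+1$. The mean value theorem for finite differences gives $\gamma=p(p-1)\cdots(p-k+1)\xi^{p-k}\ne0$ for some $\xi\ge1$.
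- If $p$ is odd and $k>p$, take $h=k-1$. The $k$th difference of the polynomial $t^p$ vanishes. At the points used, $|t|^p$ differs from $t^p$ only at $t=-1$. Hence $\gamma=2(-1)^k$.

Class $i$ has an atom $(i,a)$ for each set $C_a$. There is a row $(e,I,\sigma)$ for each $e\in U$, each $I\subseteq[k]$ and each $\sigma\in\{0,1\}^k$ with $(-1)^{|\sigma|}=\operatorname{sgn}\gamma$. Here $|\sigma|$ is the number of ones. The signal in every row is $h$. Atom $(i,a)$ has entry $1$ in this row exactly when $\sigma_i$ differs from the truth value of "$i\in I$ and $e\in C_a$".

Consider a transversal that chooses $C_{a_1},\dots,C_{a_k}$. Given $e$ and $I$, let $\beta_i$ be the truth value of "$i\in I$ and $e\in C_{a_i}$". The reconstruction in row $(e,I,\sigma)$ is the Hamming distance between $\beta$ and $\sigma$, which has the parity of $|\beta|+|\sigma|$. The rows belonging to $(e,I)$ therefore contribute
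$$\sum_{\sigma\in\{0,1\}^k}\frac{1+(-1)^{|\sigma|}\operatorname{sgn}\gamma}{2}\,|h-\operatorname{dist}(\beta,\sigma)|^p=\frac{\Gamma+(-1)^{|\beta|}|\gamma|}{2}.$$
The sum of $(-1)^{|\beta|}$ over all $I$ is $2^k$ if $e$ is uncovered, and $0$ otherwise. So a transversal that leaves $t$ elements uncovered has
$$F^0=\Phi(t):=2^{k-1}\big(\Gamma|U|+|\gamma|\,t\big).$$

The reals $\Gamma$ and $\gamma\neq0$ depend only on $k$ and can be computed to any precision. We may assume $T\le|U|$. In FPT time we can thus find $\operatorname{sgn}\gamma$ and rationals
$$\Phi(T)\le F_-<F_+\le\Phi(T+1),\qquad F_+-F_-\ge|\gamma|/2 .$$

Apply Lemma II.3. Its second property holds whatever the offset. The residual of a transversal is non-negative when $h=k+1$, and is always at least $-1/\Lambda$. Hence the reduction is correct for $\theta=-\infty$ and $\theta=-1/\Lambda$, and also for $\theta=0$ when $p$ is not an integer. ∎

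### B. Systems of Inequalities

**Definition 3.** Fix $r\ge1$. A *system of arity $r$* consists of a finite alphabet $A$, a parameter $K$ and inequalities
$$\sum_{I\in[K]^r}f_{j,I}(\alpha_I)\le0\qquad(j\in[M])$$
in the unknown $\alpha\in A^K$. Each $f_{j,I}:A^r\to\mathbb Q$ is given as a table of numbers in binary.

**Theorem II.6.** *For every fixed $r$, solvability of systems of arity $r$ is in W[2].*

Writing one clause for every violating tuple could take $|A|^K$ clauses. We avoid this with two lemmas. The first is a form of the squaring trick of [3] in which certificates are unique.

Let $K\ge2$ and $Q\ge1$. Put $d=K^2$ and $b=\lceil(Q+1)^{1/d}\rceil$. For $c\in\{0,\dots,Q\}$, let $v(c)\in\{0,\dots,b-1\}^d$ be its vector of base-$b$ digits, least significant first. A *pattern* is a pair $(w,G)$ with
$$w\in\{0,\dots,Kb-1\}^d,\qquad G\in\{0,\dots,db^2-1\}^{K\times K},\qquad \sum_{i,l}G_{il}=\|w\|_2^2 .$$
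Its *value* is $\sum_{t=1}^d w_tb^{t-1}$. A tuple $(c_1,\dots,c_K)$ *matches* the pattern if, for all $i$ and $l$,
$$\langle v(c_i),v(c_l)\rangle=G_{il},\qquad \langle v(c_i),w\rangle=\sum_{l'}G_{il'}. \tag{1}$$
Each equation in (1) involves at most two entries of the tuple.

**Lemma II.7.** *There are at most $(8K^3)^{K^2}(Q+1)^3$ patterns, and they can be listed in time polynomial in this bound. Every tuple in $\{0,\dots,Q\}^K$ matches exactly one pattern, whose value is $\sum_ic_i$.*

*Proof.* There are $(Kb)^d(db^2)^d=(K^3)^db^{3d}$ candidate pairs, and $b\le2(Q+1)^{1/d}$. This gives the first assertion.

A tuple matches the pattern formed by $w=\sum_iv(c_i)$ and the Gram matrix of the vectors $v(c_i)$. This pattern has value $\sum_ic_i$. Conversely, suppose that the tuple matches $(w,G)$. Then $G$ is that Gram matrix, and
$$\Big\|\sum_iv(c_i)-w\Big\|_2^2=\sum_{i,l}G_{il}-2\sum_{i,l}G_{il}+\|w\|_2^2=0.\qquad∎$$

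**Definition 4.** *Sum-Cost* has as input an alphabet $A$, a parameter $K$, integers $Q$ and $T$, and a list of rows. Row $j$ consists of maps $c_{j,i}:A\to\{0,\dots,Q\}$ for $i\in[K]$, and a table $g_j:\{0,\dots,KQ\}\to\mathbb Z_{\ge0}$. All numbers are in unary. The question is whether some $\alpha\in A^K$ satisfies
$$\sum_jg_j\Big(\sum_ic_{j,i}(\alpha_i)\Big)\le T. \tag{2}$$

**Lemma II.8.** *Sum-Cost reduces to Max $k$-Coverage with the same $T$. In particular, its case $T=0$ is in W[2].*

*Proof.* By adding a dummy variable we may assume $K\ge2$. For each two-element set $E\subseteq[K]$, create a class of sets, with one set for each assignment $E\to A$. We may choose $\binom K2$ sets. There are three kinds of elements.

1. For each $E$ there are $T+1$ elements that lie exactly in the sets of class $E$.
2. For each $i\in[K]$, each ordered pair of distinct classes $E,E'$ containing $i$, and each $a\in A$, there are $T+1$ elements. They lie in the sets of class $E$ that do not assign $a$ to $i$, and in the sets of class $E'$ that do.
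3. For each row $j$ and each pattern of value $s\le KQ$ there are $g_j(s)$ elements. They lie in a set of class $E$ exactly when its numbers $c_{j,i}(\alpha_i)$, $i\in E$, violate an equation of (1) that involves only those entries.

Suppose that a choice leaves at most $T$ elements uncovered. The first kind forces one set from each class. The second kind forces these sets to be the restrictions of a single $\alpha\in A^K$.

Conversely, the restrictions of any $\alpha$ cover all elements of the first two kinds. They miss an element of the third kind exactly when the tuple $(c_{j,i}(\alpha_i))_i$ matches its pattern. By Lemma II.7, the number of missed elements is the left side of (2). The same lemma shows that the construction takes FPT time. ∎

*Proof of Theorem II.6.* We proceed in three steps.

*Step 1: arity one.* Identify $A$ with $[|A|]$, and introduce a variable over $A^r$ for each $I\in[K]^r$. Whenever two coordinates represent the same original variable, require them to be equal by two inequalities. The new system has arity one. After clearing denominators and renaming, it reads
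$$\sum_{i=1}^Kf_{j,i}(\alpha_i)\le0\qquad(j\in[M]),$$
with integer tables satisfying $|f_{j,i}|<2^L$. Here $L\ge1$ is polynomial in the input length.

*Step 2: forbidden values.* For $0\le t\le L$, put
$$S_{j,t}=\sum_i\big\lfloor f_{j,i}(\alpha_i)/2^t\big\rfloor .$$
Then $S_{j,L}\le0$ and $2S_{j,t+1}\le S_{j,t}\le2S_{j,t+1}+K$. If any $S_{j,t}$ is positive, so is $S_{j,0}$. If $S_{j,0}$ is positive, the last positive term of the sequence lies in $[K]$. Hence $\alpha$ solves the system exactly when
$$S_{j,t}-e\ne0\qquad(j\in[M],\ 0\le t<L,\ e\in[K]). \tag{3}$$

*Step 3: one small prime.* Each of the $MLK$ numbers in (3) has absolute value at most $2^{L+K}$. If they are all nonzero, at most $MLK(L+K)$ primes divide their product.

Let $P$ consist of the first $MLK(L+K)+1$ primes greater than $K$, and put $Q=\max P$. By Chebyshev's estimate, $Q$ is polynomially bounded. Condition (3) holds if and only if some $q\in P$ divides none of its numbers. The prime may depend on $\alpha$, so we make it part of the solution.

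We use Sum-Cost with $T=0$. Variable $i$ is a pair $(\alpha_i,q_i)\in A\times P$. There are two kinds of rows.

- For each $i\ge2$, variable $1$ contributes $q_1$, variable $i$ contributes $Q-q_i$, and the others contribute $0$. The cost is $0$ if the sum is $Q$, and $1$ otherwise.
- For each $(q,j,t)$, variable $i$ contributes $\lfloor f_{j,i}(\alpha_i)/2^t\rfloor\bmod q$ if $q_i=q$, and $0$ otherwise. The cost is $1$ if the sum is congruent modulo $q$ to a member of $[K]$, and $0$ otherwise.

The first kind forces a common prime. Rows of the second kind for any other prime have sum $0$, and cost nothing because that prime exceeds $K$. The rows for the common prime cost nothing exactly when it divides no number in (3). Lemma II.8 completes the proof. ∎

**Corollary II.6.1.** *Given an integer matrix $B$ and an integer vector $c$ in binary, deciding whether $Bz\le c$ has a 0-1 solution with exactly $k$ ones is W[2]-complete in the parameter $k$.*

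*Proof.* Let $\alpha_1<\dots<\alpha_k$ be the positions of the ones. The ordering and the rows of $Bz\le c$ form a system of arity one. For hardness, Set Cover is a special case. ∎

The membership assertion contains the Subset Sum bound of [5] as the case of two opposite inequalities.

### C. Proof of Membership

We first make the coefficients discrete. If $y_j<\theta$ for some $j$, no vector is feasible. Otherwise $x=0$ is feasible with cost at most $m$, so we may assume $\tau<m$. Put
$$H=1+\lceil m^{1/p}\rceil,\qquad u_j=\min(H,\,y_j-\theta).$$
An optimal vector $x^*$ has cost at most $m$, and so $Dx^*\le u$.

Discard zero atoms, and atoms that are positive in a row with $u_j=0$. Rescale every other atom so that $\max_jD_{ja}/u_j=1$, where $0/0$ means $0$. These changes preserve $\mathrm{opt}$, and now $x^*\le1$.

For an integer $Q\ge k$, let $A$ consist of a null symbol and all pairs $(a,t)$, where $a$ is an atom and $t\in[Q]$. Put $c_j(a,t)=\lceil tD_{ja}/u_j\rceil$, and let $c_j$ vanish on the null symbol. For $\alpha\in A^k$, define
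$$s_j(\alpha)=\sum_ic_j(\alpha_i),\qquad F(\alpha)=\sum_j\big|y_j-u_js_j(\alpha)/Q\big|^p .$$
Call $\alpha$ *admissible* if $\theta=-\infty$ or if $s_j(\alpha)\le Q$ for all $j$.

**Lemma II.9.** *For a suitable polynomially bounded $Q$, the minimum of $F$ over admissible tuples is within $1/(4R)$ of $\mathrm{opt}$.*

*Proof.* Given an admissible $\alpha$, form $x$ by adding $t/Q$ to $x_a$ for each entry $(a,t)$ of $\alpha$. Then
$$(Dx)_j\le u_js_j/Q\le(Dx)_j+kH/Q .$$
In particular, $x$ is feasible.

Conversely, for each $a$ in the support of $x^*$ take $t=\lfloor(Q-k)x_a^*\rfloor$. Use null symbols when $t=0$ and for unused positions. With $\rho_j=(Dx^*)_j/u_j\le1$, we have
$$(Q-k)\rho_j-k\le s_j\le(Q-k)\rho_j+k\le Q .$$
So this tuple is admissible, and $|u_js_j/Q-(Dx^*)_j|\le2kH/Q$.

All residuals in these two comparisons lie in $[-kH,kH]$. It therefore suffices to choose $Q$ with $m\,\omega_{kH}(2kH/Q)\le1/(4R)$. ∎

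*Proof of Theorem II.1.* The lower bounds are Lemmas II.2, II.4 and II.5. For the upper bounds, Lemma II.9 leaves us to distinguish
$$\min F\le\tau+\tfrac1{4R}\qquad\text{from}\qquad\min F>\tau+\tfrac3{4R},$$
where the minimum is over admissible tuples.

*Every case reduces to Max $k$-Coverage.* Let $g_j(s)$ be a non-negative integer within $1$ of $8mR\,|y_j-u_js/Q|^p$, and put $T=\lfloor8mR\tau\rfloor+4m$. If $\theta$ is finite, reset $g_j(s)=T+1$ for $s>Q$. All these numbers are polynomially bounded.

In a yes-instance, some tuple has $\sum_jg_j(s_j)\le8mR\tau+3m\le T$. In a no-instance, every admissible tuple has a sum greater than $8mR\tau+5m$, and every other tuple has a sum greater than $T$. Apply Lemma II.8.

*The W[2] cases.* Suppose that $p$ is even, or that $p$ is odd and $\theta\ge0$. In the latter case $u\le y$, so admissible tuples have non-negative residuals. In both cases the absolute values can be dropped on admissible tuples. Expanding gives
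$$F(\alpha)=\sum_{I\in[k]^p}f(\alpha_I),\qquad f(\beta_1,\dots,\beta_p)=\sum_j\prod_{l=1}^p\Big(\frac{y_j}{k}-\frac{u_jc_j(\beta_l)}{Q}\Big). \tag{4}$$
Admissibility and the inequality $\sum_If(\alpha_I)\le\tau+1/(2R)$ form a system of arity $p$. Apply Theorem II.6.

*The W[1] case.* Suppose that $p$ is even and $\theta=-\infty$. Every tuple is admissible. Replace $f$ in (4) by the polynomially bounded integer table $\tilde f=\lfloor8Rk^pf\rfloor$. After division by $8Rk^p$, the sum has changed by at most $1/(8R)$. It remains to decide whether some $\alpha$ satisfies
$$\sum_I\tilde f(\alpha_I)\le8Rk^p\big(\tau+\tfrac1{2R}\big).$$

Quantify existentially over $\alpha$ and the $k^p$ partial sums. Consecutive partial sums are checked by the relation $\sigma'=\sigma+\tilde f(\beta_1,\dots,\beta_p)$, which has fixed arity and polynomial size. The initial value and the final comparison are unary relations. The sentence depends only on $k$, so the problem is in W[1]. ∎

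The reduction in [1] asks for a perfect fit. In that setting its lower bound is already optimal.

**Corollary II.1.1.** *For every rational $p>0$, the accuracy problem with $\theta=\tau=0$ is W[1]-complete.*

*Proof.* Hardness is Lemma II.4. For membership, assume $y\neq0$. Replace by zero every atom that is positive where $y$ vanishes, and delete the rows where $y$ vanishes. Divide each remaining row by $y_j$.

If $\mathrm{opt}=0$, the new instance has optimum $0$ for exponent $2$ and $\theta=-\infty$. Conversely, suppose that some $k$-sparse $x\ge0$ has squared $\ell_2$ residual at most $\delta^2$ in the new instance. Then $x/(1+\delta)$ is feasible in the original instance, with cost at most $m(2\delta)^p$. This is at most $1/R$ for a polynomially bounded integer $1/\delta$. We have thus reduced to the W[1] case of Theorem II.1. ∎

## III. EXACT ARITHMETIC

In this section $p\in\{1,2\}$ and $\theta\ge0$. Put $u_j=y_j-\theta$. We may assume $u\ge0$, since otherwise no vector is feasible.

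### A. Bounds for Dictionaries of Limited Precision

**Theorem III.1.** *For $p\in\{1,2\}$ and $\theta\ge0$, the exact problem is W[2]-complete when $D$ is an integer matrix given in unary. The data $y,\theta,\tau$ may be rationals in binary. For $p=1$, the same holds for floating-point entries $\mu2^e$ whose integers $\mu$ and $e$ are given in unary.*

The proof needs the following standard description of an optimum.

**Lemma III.2.** *Some optimal $x$ is either zero or has the following form. With $S$ its support, there is a set $J$ of at most $|S|$ rows such that $x_S$ is determined by a nonsingular square system*
$$D_{J,S}\,x_S=u_J\quad(p=1),\qquad
\begin{pmatrix}D_S^{T}D_S&D_{J,S}^{T}\\ D_{J,S}&0\end{pmatrix}\begin{pmatrix}x_S\\ \lambda\end{pmatrix}=\begin{pmatrix}D_S^{T}y\\ u_J\end{pmatrix}\quad(p=2). \tag{5}$$

*Proof.* For $p=1$, restrict to the atoms of an optimal solution. The cost is linear on the feasible polyhedron, so some vertex is optimal. If its support is $S$, it has $|S|$ tight rows that are independent on $S$.

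For $p=2$, Carathéodory's theorem for cones lets us make the atoms of the support independent without changing $Dx$. Let $J$ index a basis of the tight rows, restricted to $S$. Small moves along $\ker D_{J,S}$ are feasible in both directions. The gradient of the cost therefore lies in the row space of $D_{J,S}$, which gives (5). The matrix is nonsingular because $D_S^TD_S$ is positive definite and $D_{J,S}$ has full row rank. ∎

*Proof of Theorem III.1.* Hardness is Lemma II.2. For membership, let $N\ge16$ be the least power of two exceeding the input length. In the floating-point case, multiply $D$ by $2^N$. This makes it integral and preserves $\mathrm{opt}$.

Let $a_1,\dots,a_k$ list the support in Lemma III.2, padded with atoms of coefficient zero. Cramer's rule gives
$$q\,x_{a_i}=X_i,\qquad X_i:=\sum_{l=1}^{2k}z_{il}b_l .$$
Here $q\ge1$ is the absolute value of the determinant in (5), or $1$ if $x=0$. Each $z_{il}$ is zero or a signed cofactor. Each $b_l$ belongs to the list of the $m+n$ numbers $u_j$ and $d_a^Ty$.

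Call $\mu2^e$ a *short number* if $\mu$ and $e$ are integers with $|\mu|<N$ and $0\le e\le N^3$. There are polynomially many short numbers. Each of $q$ and the $z_{il}$ is a sum of $10k\cdot k!$ of them, for the following reasons.

- For unary $D$, the matrix in (5) has entries below $N^3$ and order at most $2k$. Its minors have absolute value below $N^{10k}$, so expansion in base $N$ suffices.
- For floating-point $D$ and $p=1$, a minor is a sum of at most $k!$ terms $M2^e$ with $|M|<N^k$ and $0\le e\le2kN$. Each term splits into $k$ short numbers.

Take as variables the atoms $a_i$, the list members $b_l$, and the short numbers that make up $q$ and the $z_{il}$. Their number depends only on $k$. The product of the three ranges serves as a common alphabet. Impose, for all $i$ and $j$,
$$q\ge1,\qquad X_i\ge0,\qquad \sum_iD_{ja_i}X_i\le qu_j,\qquad \sum_j\Big(qy_j-\sum_iD_{ja_i}X_i\Big)^p\le\tau q^p. \tag{6}$$

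Any solution yields a feasible vector of cost at most $\tau$, by adding $X_i/q$ to the coefficient of $a_i$ for each $i$. Conversely, if $\mathrm{opt}\le\tau$, the representation above is a solution. After expansion, every term of (6) depends on at most $3p\le6$ variables. Theorem II.6 applies. ∎

### B. Bounds for Arbitrary Dictionaries

Recall that W[SAT] consists of the problems that reduce to weighted satisfiability of Boolean formulas, and that W[SAT] ⊆ W[P].

**Theorem III.3.** *For $p\in\{1,2\}$ and $\theta\ge0$, the exact problem over the rationals is W[2]-hard and lies in W[SAT]. Every accuracy problem in Table I also lies in W[SAT].*

*Proof.* Hardness is again Lemma II.2. Integer comparison, iterated addition and iterated multiplication have bounded fan-in circuits of logarithmic depth, constructible in polynomial time. For multiplication this is the theorem of Beame, Cook and Hoover [15].

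Clear denominators, and tabulate $D$, $u$, $D^TD$ and $D^Ty$. Use $k$ blocks of $n$ Boolean variables and $k$ blocks of $m$ Boolean variables, and require a true variable in every block. An assignment of weight $2k$ then names $k$ atoms and $k$ rows.

For each possible pair of sizes $|S|,|J|\le k$, a circuit takes that many of the named atoms and rows and looks up the system (5). It computes $q$ and the Cramer numerators $X_i$ by the Leibniz formula, adjusting signs so that $q\ge0$. It then tests (6). The empty system represents $x=0$. By Lemma III.2, one of these circuits accepts some assignment of weight $2k$ exactly when $\mathrm{opt}\le\tau$.

Each circuit has a constant number of arithmetic stages. The stages act on $\varphi(k)N^{O(1)}$ bits, where $N$ is the input length and $\varphi$ is computable. The total depth is therefore $O(\log\varphi(k)+\log N)$, and unfolding gives a formula of FPT size.

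Finally, Max $k$-Coverage is in W[SAT], since a circuit of logarithmic depth can count the uncovered elements. Every accuracy problem reduces to it, as the proof of Theorem II.1 shows. ∎

### C. Limits of the Results

We have not classified the exact problem for dictionaries with arbitrary binary entries. For $p\in\{1,2\}$ and $\theta\ge0$, it remains between W[2] and W[SAT]. The minors in (5) may then be too long to guess.

For non-integer $p$, the accuracy parameter avoids a numerical obstacle. With $p=1/2$, $k=1$ and $D=0$, the exact problem asks whether $\sum_j\sqrt{y_j}\le\tau$. Membership of the exact problem in W[P] would therefore give a polynomial-time algorithm for the sum-of-square-roots problem. For such exponents, the W[P] argument of [1] should be read as concerning the accuracy problem.

Finally, the entries "Coverage" in Table I are equivalences. We do not prove that Max $k$-Coverage lies outside W[2].

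## IV. CONCLUSIONS

At inverse-polynomial accuracy and with $Dx\le y$, the two bounds of [1] meet at W[2] for every integer exponent, and at W[1] when a perfect fit is sought. For a non-integer rational exponent, the problem with a general threshold lies in a class W[$t$] if and only if Max $k$-Coverage does.

Two questions remain: whether Max $k$-Coverage lies in any W[$t$], and whether Theorem III.1 extends to dictionaries with arbitrary binary entries.

## REFERENCES

[1] *A New Algorithm for Non-Negative Sparse Approximation*, preprint.

[2] A. Gupte and V. Vaikuntanathan, The fine-grained hardness of sparse linear regression, arXiv:2106.03131.

[3] A. Abboud, K. Lewi and R. Williams, Losing weight by gaining edges, ESA 2014, arXiv:1311.3054.

[4] J. F. Buss and T. Islam, Algorithms in the W-hierarchy, *Theory Comput. Syst.* 41 (2007).

[5] M. Lohrey, Parameterized subset sum for integers and solvable permutation groups, arXiv:2611.27244.

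[6] É. Bonnet, V. Th. Paschos and F. Sikora, Parameterized exact and approximation algorithms for maximum $k$-set cover and related satisfiability problems, arXiv:1309.4718.

[7] I. Gilboa and E. Zemel, Nash and correlated equilibria: some complexity considerations, *Games Econ. Behav.* 1 (1989).

[8] H. Bennett, A. Golovnev and N. Stephens-Davidowitz, On the quantitative hardness of CVP, FOCS 2017.

[9] D. Aggarwal, H. Bennett, A. Golovnev and N. Stephens-Davidowitz, Fine-grained hardness of CVP(P): everything that we can prove (and nothing else), SODA 2021.

[10] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Natl. Acad. Sci. USA* 32 (1946).

[11] A. K. Chandra, M. L. Furst and R. J. Lipton, Multi-party protocols, STOC 1983.

[12] V. Vassilevska and R. Williams, Finding, minimizing, and counting weighted subgraphs, STOC 2009.

[13] J. Flum and M. Grohe, *Parameterized Complexity Theory*, Springer, 2006.

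[14] R. G. Downey and M. R. Fellows, Fixed-parameter tractability and completeness II: on completeness for W[1], *Theoret. Comput. Sci.* 141 (1995).

[15] P. Beame, S. Cook and H. J. Hoover, Log depth circuits for division and related problems, *SIAM J. Comput.* 15 (1986).
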